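# Divergence and Curl Determine the Complexity of Deterministic Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow ODE is accurate in total variation when the learned score and its divergence are accurate. We determine the cost of discretizing it under this condition. The answer involves one more quantity, the mean square curl $\Lambda$ of the learned score. DDIM reaches error $\epsilon$ in $\tilde O((d+\Lambda)/\epsilon)$ steps for every data distribution with second moment $O(d)$, with no Lipschitz bound and no accuracy requirement on the Jacobian. Conversely, every sampler that forms fixed linear combinations of its seed and past score values needs $\Omega(\min\{\Lambda,d\}/\epsilon)$ evaluations. It needs $\Omega(\Lambda/\epsilon)$ unless it spends $\Omega(d/\epsilon)$ evaluations on a single noise level. These lower bounds hold for Gaussian data, arbitrarily small score error and zero divergence error. Thus, for $\Lambda\asymp d$, DDIM is minimax optimal up to logarithms in a class containing all explicit Runge–Kutta and multistep solvers, of any order and on any grid. The upper bound rests on a dimension-free change of variables inequality for maps that need not be invertible.

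## 1 Introduction

Deterministic diffusion samplers turn a Gaussian seed into a sample by integrating the probability flow ODE with a learned score. The simplest is DDIM (Song et al., 2021). Many higher-order solvers have been designed to reduce the number of score evaluations (Karras et al., 2022; Lu et al., 2022; Zhang and Chen, 2023; Zhao et al., 2023).

An $L^2$-accurate score does not make these samplers accurate in total variation (TV). Li, Di and Gu (2024) showed that, in continuous time, it is enough for one further scalar to be accurate, namely the divergence of the score. In discrete time they also needed a Lipschitz score estimate and bounded data. They obtained $\tilde O(d^2/\epsilon)$ steps for the variance-preserving (VP) process and $\tilde O(d^4/\epsilon^5)$ for the variance-exploding (VE) process.

The known bounds that are nearly linear in $d$ require the whole Jacobian to be accurate. This is a real restriction. The true Jacobian is symmetric, so Jacobian accuracy forces the network to be nearly curl-free. Unconstrained networks have measurably asymmetric Jacobians (Chao et al., 2023), and the exact ODE does not need symmetry (Horvat and Pfister, 2024). This leads to the following question.

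*If only the score and its divergence are accurate, how many evaluations does a deterministic sampler need, and which solver is best?*

Our contributions are as follows.

- **A unified discrete-time bound.** We prove a second-order change of variables inequality for Gaussian measures, with a universal constant and no invertibility assumption (Lemma 4.1). It bounds the error of any one-step sampler, along any path with additive Gaussian noise, by a continuity-equation residual and a quadratic remainder (Theorem 5.2).
- **Convergence without Jacobian accuracy.** DDIM and the exponential integrator need $\tilde O((d+\Lambda)/\epsilon)$ steps (Theorem 6.1). The curl $\Lambda$ need not be small, and it can be estimated without knowing the true score. This settles the three problems left open by Li, Di and Gu (2024): linear dependence on $d$, a matching rate for VE, and unbounded data.
- **A matching lower bound.** Every linear sampler with $N$ evaluations has worst-case error $\Omega(\min\{1,\Lambda/N,d/m\})$, where $m\le N$ is the largest number of evaluations at one noise level (Theorem 7.2). Its coefficients may be arbitrary real numbers. For stable multistep solvers, a first-order barrier persists even when the score error has an arbitrarily small Lipschitz constant (Theorem 7.5).

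**Notation.** We write $\gamma$ for the standard Gaussian measure and its density, and $Z\sim\gamma$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. For a vector field $w$, the Jacobian is $\nabla w$, the divergence is $\nabla\cdot w$, and $\operatorname{curl}w=\nabla w-(\nabla w)^\top$. Derivatives of locally Lipschitz maps are taken almost everywhere. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are universal, and $\tilde O$ hides logarithms.

## 2 Related Work

**Stochastic Samplers.** Stochastic samplers converge under $L^2$ score accuracy alone (Chen et al., 2023). The number of evaluations has been reduced to $\tilde O(d/\epsilon^2)$ by Benton et al. (2024) and to $\tilde O(d/\epsilon)$ by Li and Yan (2025). Rejection sampling gives $\tilde O(d)$ (Chen et al., 2026a) and, together with adaptive steps, $\tilde O(\sqrt d)$ (Chen et al., 2026b).

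**Deterministic Samplers.** Li, Wei, Chi and Chen (2024) proved the rate $\tilde O(d/N)$, after a burn-in of order $d^2$, assuming a small mean Jacobian error. Liang et al. (2025) removed the burn-in and replaced $d$ by an intrinsic dimension. For learned scores, they assume accuracy of the Jacobian and of the gradient of its trace. Higher-order rates are known under Jacobian accuracy (Li et al., 2025; Wei and Huang, 2026) or under bounds on higher derivatives of the network (Huang et al., 2024). Our lower bound shows that, for linear samplers, divergence accuracy and a mean square Jacobian bound cannot replace these assumptions. Aghapour and Bayraktar (2026) obtain TV bounds from a one-step density ratio for the exact posterior mean. Cont (2026) studies the continuous-time flow for scores of low regularity.

**Lower Bounds.** Xun and Price (2026) proved that general samplers need $\tilde\Omega(\sqrt d)$ queries. Jiao et al. (2026) showed that the classical orders of DDIM and DPM-Solver-2 are sharp. A qualitative precedent for our result is that Runge–Kutta and related methods cannot preserve volume for all divergence-free fields (Feng and Shang, 1995; Iserles et al., 2007). Those theorems allow a volume defect of arbitrarily high order. We know of no earlier first-order barrier that applies to solvers of every order.

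**Gaussian Analysis.** The exact change of variables formula for invertible nonlinear shifts on Wiener space is due to Ramer (1974). To handle non-invertible shifts we use the dimension-free Lusin–Lipschitz inequality of Ambrosio, Bruè and Trevisan (2018).

## 3 Problem Background

### 3.1 Diffusion Models in Normalized Coordinates

The VP, VE and flow matching processes have marginals $\alpha_tX_0+\sigma_tZ$, where the data $X_0\in\mathbb R^d$ is independent of $Z$. We assume $\mathbb E|X_0|^2<\infty$. Dividing by $\sigma_t$ and setting $\lambda=\alpha_t/\sigma_t$ gives
$$Y_\lambda=\lambda X_0+Z .$$
Let $\rho_\lambda$ be the density of $Y_\lambda$ and $s_\lambda=\nabla\log\rho_\lambda$. Tweedie's formulas read
$$s_\lambda(y)=-\mathbb E[Z\mid Y_\lambda=y],\qquad I+\nabla s_\lambda(y)=\Sigma_\lambda(y):=\operatorname{Cov}(Z\mid Y_\lambda=y).\tag{3.1}$$

A score network $s_\theta$ becomes $\hat s_\lambda(y)=\sigma_ts_\theta(t,\sigma_ty)$. We assume only that it is locally Lipschitz in $y$, and we write $e_\lambda=\hat s_\lambda-s_\lambda$. Since $s_\lambda$ is a gradient, $\operatorname{curl}e_\lambda=\operatorname{curl}\hat s_\lambda$.

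As usual we stop early, so the target is $\rho_{\lambda_*}$ for a given $\lambda_*\ge1$. Up to scaling, which does not affect TV, this is the law of $X_0+Z/\lambda_*$.

**Definition 3.1.** A data distribution together with a score estimate is *$(\eta,\Lambda)$-accurate* if $\mathbb E|X_0|^2\le2d$ and, for every $\lambda>0$,
$$\mathbb E|e_\lambda(Y_\lambda)|^2\le\eta^2,\qquad \mathbb E\big(\nabla\cdot e_\lambda(Y_\lambda)\big)^2\le\eta^2,\qquad \mathbb E\|\operatorname{curl}\hat s_\lambda(Y_\lambda)\|_F^2\le\Lambda .$$

The natural scale for $\Lambda$ is $d$. At high noise $\mathbb E\|\nabla s_\lambda\|_F^2\approx d$, so $\Lambda\asymp d$ allows the antisymmetric part of the learned Jacobian to be a fixed fraction of the size of the true one.

### 3.2 Difficulties in Discrete Time

An exact flow changes volume at a rate equal to the divergence. A discrete step changes it by $\det(I+h\nabla\hat s)$, which involves the whole Jacobian. Without a Lipschitz bound, the step may also fold space, however small $h$ is. It then cannot be interpolated by a flow, which is the method of Li, Di and Gu (2024). We bound the mass affected by folding, and we show that comparable distortion is unavoidable.

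## 4 Change of Variables Without Invertibility

For a locally Lipschitz $w:\mathbb R^d\to\mathbb R^d$, define the Gaussian divergence and the energy by
$$\delta w(z)=z\cdot w(z)-\nabla\cdot w(z),\qquad \mathcal E(w)=\int\big(|w|^2+\|\nabla w\|_F^2\big)\,d\gamma .$$
When $\mathcal E(w)<\infty$, Gaussian integration by parts gives the standard identities (Bogachev, 1998)
$$\int\delta w\,d\gamma=0,\qquad \int(\delta w)^2d\gamma=\int\big(|w|^2+\operatorname{tr}[(\nabla w)^2]\big)d\gamma .$$
Since $\|B\|_F^2-\operatorname{tr}(B^2)=\frac12\|B-B^\top\|_F^2$, we obtain
$$\mathcal E(w)=\int(\delta w)^2\,d\gamma+\frac12\int\|\operatorname{curl}w\|_F^2\,d\gamma .\tag{4.1}$$

The next lemma is our main tool. It is proved in Appendix B.

**Lemma 4.1.** Let $w$ be locally Lipschitz with $\mathcal E(w)<\infty$. For every Borel function $\varphi$ with $|\varphi|\le1$,
$$\Big|\,\mathbb E\varphi(Z)-\mathbb E\big[\varphi(Z+w(Z))\,(1-\delta w(Z))\big]\Big|\le C\,\mathcal E(w).$$

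The constant does not depend on the dimension, and $z\mapsto z+w(z)$ need be neither injective nor surjective.

## 5 Unified Analysis of One-Step Samplers

We apply Lemma 4.1 conditionally on the clean signal. Its first-order term is linear in $w$, so it can be averaged over the posterior before absolute values are taken.

**Lemma 5.1.** Let $(U,U')$ be independent of $Z$, let $Y=U+Z$, and let $T$ be a Borel map. Let $w$ be a locally Lipschitz field depending measurably on $(U,U')$, with $\mathbb E\,\mathcal E(w)<\infty$. Then
$$\mathrm{TV}\big(T(Y),U'+Z\big)\le\tfrac12\,\mathbb E\big|\mathbb E[\delta w(Z)\mid Y]\big|+C\,\mathbb E\,\mathcal E(w)+2\,\mathbb P\big(T(Y)\ne U'+Z+w(Z)\big).$$

Now let $U_0,\dots,U_N$ be any square-integrable random vectors, jointly independent of $Z$. Let $Y_k=U_k+Z$ have density $\rho_k$. This covers Section 3.1 and, more generally, stochastic interpolants with a Gaussian component. Put
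$$\Delta_k=U_{k+1}-U_k,\qquad f_k^*(y)=\mathbb E[\Delta_k\mid Y_k=y].$$

**Theorem 5.2.** Let $\hat Y_{k+1}=\hat Y_k+f_k(\hat Y_k)$, with each $f_k$ locally Lipschitz. Then
$$\begin{aligned}\mathrm{TV}(\hat Y_N,Y_N)\le{}&\mathrm{TV}(\hat Y_0,Y_0)+\frac12\sum_{k<N}\int\big|\nabla\cdot\big(\rho_k(f_k-f_k^*)\big)\big|\,dy\\&+C\sum_{k<N}\mathbb E\Big[|f_k(Y_k)-\Delta_k|^2+\|\nabla f_k(Y_k)\|_F^2\Big].\end{aligned}$$

Both results are proved in Appendix C.

**Remark 5.3.** The first sum is the discrete counterpart of the TV derivative formula of Li, Di and Gu (2024). The second consists of the regression loss and the Jacobian of the update, both quadratic in the step size. Every expectation is under the true marginals. There is no step size restriction, and no derivative of the score beyond the first appears.

## 6 Application to DDIM and the Exponential Integrator

Fix a grid $\lambda_{k+1}=(1+h_k)\lambda_k$ with $0<h_k\le h\le1$, and put $H=\sum_{k<N}h_k$. We abbreviate the index $\lambda_k$ to $k$. Consider
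$$\hat Y_{k+1}=(1+h_k)\hat Y_k+h_k'\,\hat s_k(\hat Y_k),\qquad |h_k'-h_k|\le h_k^2 .\tag{6.1}$$
DDIM is the case $h_k'=h_k$, for every forward process in Section 3.1. The VP exponential integrator also has this form (Appendix A). Define
$$\epsilon_{\rm score}=\sum_{k<N}h_k\sqrt{\mathbb E|e_k(Y_k)|^2},\qquad \epsilon_{\rm div}=\sum_{k<N}h_k\sqrt{\mathbb E(\nabla\cdot e_k(Y_k))^2},$$
and $\Lambda_k=\mathbb E\|\operatorname{curl}\hat s_k(Y_k)\|_F^2$. The following results are proved in Appendix D.

**Theorem 6.1.** The sampler (6.1) satisfies
$$\mathrm{TV}(\hat Y_N,Y_N)\le \mathrm{TV}(\hat Y_0,Y_0)+C\Big[\sqrt{d+\log(N/h)}\;\epsilon_{\rm score}+\epsilon_{\rm div}+hd(1+H)+\sum_{k<N}h_k^2\Lambda_k\Big].$$

**Corollary 6.2.** Let $\epsilon\le1/2$, $\lambda_0=\epsilon/\sqrt{2d}$ and $\mathcal L=\log(\lambda_*/\lambda_0)$. Run DDIM from $\hat Y_0\sim\gamma$ on the geometric grid from $\lambda_0$ to $\lambda_*$ with
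$$N=\big\lceil C(d+\Lambda)\mathcal L^2/\epsilon\big\rceil$$
steps. If $\eta\le c\epsilon/(\mathcal L\sqrt{d+\log N})$, then $\mathrm{TV}(\hat Y_N,\rho_{\lambda_*})\le\epsilon$ on every $(\eta,\Lambda)$-accurate instance.

**Remark 6.3.** The divergence and the curl enter differently. The divergence term does not decrease as the grid is refined, so it must be small. Any finite curl can be compensated by taking more steps. For a network parametrized as a gradient, $\Lambda=0$.

## 7 Lower Bounds for Solvers of Every Order

### 7.1 Arbitrary Linear Samplers

**Definition 7.1.** A *linear sampler with $N$ calls* consists of levels $\lambda_1,\dots,\lambda_N>0$ and real coefficients $\alpha_k,\alpha_{kj}$. From a seed $z\sim\gamma$ it computes
$$y_k=\alpha_kz+\sum_{j<k}\alpha_{kj}\,\hat s_{\lambda_j}(y_j),\qquad k=1,\dots,N+1,$$
and outputs $y_{N+1}$. Its *multiplicity* $m$ is the largest number of calls at one level.

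The levels may come in any order. The levels and coefficients may depend on $d,\lambda_*,\epsilon,\eta,\Lambda$, but not on the instance. The class includes DDIM, Heun's method, DPM-Solver, DEIS and UniPC. It also includes every explicit Runge–Kutta or multistep method, and every collocation method run for a fixed number of Picard iterations. Standard multistep methods have $m=1$, and Heun's method has $m=2$.

**Theorem 7.2.** Let $d\ge3$, $\lambda_*\ge1$ and $\eta,\Lambda>0$. For every linear sampler there is an $(\eta,\Lambda)$-accurate instance on which
$$\mathrm{TV}(y_{N+1},\rho_{\lambda_*})\ge c\min\Big\{1,\ \frac{\Lambda}{N},\ \frac dm\Big\}.$$
In this instance the data distribution is $\mathcal N(\mu,I)$ with $|\mu|\le1$. Each $e_\lambda$ is smooth, with $\nabla\cdot e_\lambda\equiv0$ and $\mathbb E\|\nabla e_\lambda(Y_\lambda)\|_F^2\le\Lambda/4$.

The proof is in Appendix E. Its idea is that a correct sampler must respond to a translation of the data, so the weights of its calls have total size at least one. Suppose each weight is about $1/N$. A tiny divergence-free eddy of strength $N$ then makes the sampling map nearly singular on the seeds that meet it once. The curl budget pays for such eddies on a fraction $\Lambda/N^2$ of space, and each seed has $N$ chances to meet one.

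Since $m\le N$, the theorem has the following immediate consequence.

**Corollary 7.3.** In the setting of Theorem 7.2, let $\epsilon<c$. A linear sampler with error at most $\epsilon$ on all $(\eta,\Lambda)$-accurate instances has $N\ge c\min\{\Lambda,d\}/\epsilon$. If $m<cd/\epsilon$, it has $N\ge c\Lambda/\epsilon$.

Take $\eta>0$ as small as Corollary 6.2 requires. For $\Lambda\asymp d$, the minimax complexity of linear samplers is then $\tilde\Theta(d/\epsilon)$. For every $\Lambda\ge d$ it is $\tilde\Theta(\Lambda/\epsilon)$ among samplers with $m<cd/\epsilon$. DDIM attains both rates.

**Remark 7.4.** Taking $\Lambda=N$ shows that score and divergence accuracy alone, which suffice for the exact ODE, do not suffice for any solver of bounded multiplicity. Stochastic samplers are insensitive to $\Lambda$. On the same instances, with $\eta$ small, DDPM needs $\tilde O(d/\epsilon)$ calls (Li and Yan, 2025), and the sampler of Chen et al. (2026b) needs $\sqrt d\,\operatorname{polylog}(d\lambda_*/\epsilon)$.

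### 7.2 Errors with a Small Lipschitz Constant

The errors in Theorem 7.2 have large gradients on small sets. For stable multistep solvers, large gradients are not needed.

Put $\kappa_\lambda=\sqrt{1+\lambda^2}$ and $\lambda_{N+1}=\lambda_*$. Define
$$x_k=y_k/\kappa_{\lambda_k},\qquad g_j=\hat s_{\lambda_j}(y_j)+y_j/\kappa_{\lambda_j}^2 .$$
Thus $g_j$ is the deviation of the $j$th answer from the score of standard Gaussian data. Recursive substitution puts any linear sampler in the form
$$x_k=a_kz+\sum_{j<k}a_{kj}\,g_j,\qquad k=1,\dots,N+1,\tag{7.1}$$
with coefficients that depend only on the sampler.

Call the sampler *$W$-stable* if $\frac12\le|a_k|\le2$ and $\sum_j|a_{kj}|\le W$ for all $k$. This says that on Gaussian data the iterates have roughly the right scale, and that score errors of size one move them by at most $W$.

**Theorem 7.5.** Let $d\ge2$, $\lambda_*\ge1$ and $\eta,L>0$. For every $W$-stable linear sampler with $m=1$, there are data $\mathcal N(\mu,I)$ with $|\mu|\le1$ and smooth, divergence-free, $L$-Lipschitz errors with $\sup|e_\lambda|\le\eta$, such that
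$$\mathrm{TV}(y_{N+1},\rho_{\lambda_*})\ge c\min\Big\{1,\ \frac{\sqrt d\,\min\{L,1/W\}^2}{N}\Big\}.$$

See Appendix F for the proof.

## 8 Conclusion

Once the score and its divergence are accurate, the remaining cost of a deterministic sampler is governed by the dimension and by the curl of the network. DDIM pays for each at first order. When the curl is as large as the true Jacobian, no choice of order, grid or coefficients improves on this in the worst case, apart from logarithms.

**Limitation and Future Work.** The hard instances depend on the sampler, so our bounds do not contradict the asymptotic order of a solver on one fixed smooth network. They do not cover nonlinear operations such as thresholding or adaptive step selection. The upper and lower bounds do not match when $\Lambda\ll d$, or when $\Lambda\gg d$ and $m\gtrsim d/\epsilon$. For Lipschitz errors they agree in $N$ but leave a gap between $\sqrt d$ and $d$. Forward processes with nonlinear drift are not treated.

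## Appendix A: Comparison with Li, Di and Gu (2024)

Consider a step of length $\xi$ in forward time, from noise level $\sigma$ to $\sigma'<\sigma$.

Their VE sampler is $x'=x+\sigma(\sigma-\sigma')s_\theta$. This is (6.1) with $h'=h=\sigma/\sigma'-1$.

Their VP sampler is $x'=e^\xi x+(e^\xi-1)s_\theta$. In normalized coordinates, $1+h=e^\xi\sigma/\sigma'$ and $h'=(e^\xi-1)/(\sigma\sigma')$. The identity $e^{2\xi}\sigma^2-\sigma'^2=e^{2\xi}-1$ gives
$$h=\frac{e^{2\xi}-1}{\sigma'(e^\xi\sigma+\sigma')},\qquad \frac{h'}h=1-\frac{1-\sigma'/\sigma}{e^\xi+1}.$$
Since $\sigma'/\sigma\ge1-h$, we have $|h'-h|\le h^2/2$, as (6.1) requires.

On their grid, with a small step parameter $\bar\xi$, we have $h_k\asymp\xi_k/\sigma_k^2\lesssim\bar\xi$. Our $\epsilon_{\rm div}$ is therefore theirs up to constants. By Cauchy–Schwarz, our $\epsilon_{\rm score}$ is at most $C(\bar\xi N)^{1/2}$ times theirs. The estimation terms thus agree with theirs up to a logarithm.

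If $s_\theta$ is $L$-Lipschitz, then $\Lambda_k\le4d\sigma_k^4L^2$. For $\bar\xi N\ge1$, the discretization error in Theorem 6.1 is then $O(\bar\xi^2Nd(1+L^2))$. Their bound has additional terms involving $d^2$, the support radius and inverse powers of the stopping time. For VE, a further gain comes from using a geometric grid at high noise, which Theorem 6.1 permits.

## Appendix B: Proof of Lemma 4.1

We first prove the form of the inequality of Ambrosio, Bruè and Trevisan (2018) that we need, by a variant of their semigroup argument.

**Lemma B.1.** Let $w$ be locally Lipschitz with $\mathcal E(w)<\infty$. There is a function $g\ge0$ with $\int g^2d\gamma\lesssim\int\|\nabla w\|_F^2d\gamma$ such that, for all $x,y$ outside a null set,
$$|w(x)-w(y)|\le|x-y|\,\big(g(x)+g(y)\big).$$

*Proof.* Let $P_tf(x)=\mathbb Ef(e^{-t}x+\sqrt{1-e^{-2t}}Z)$ be the Ornstein–Uhlenbeck semigroup. Define
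$$g_1=\Big(\int_0^\infty|\partial_tP_tw|^2dt\Big)^{1/2},\qquad g_2=\Big(\sup_{t>0}P_t\big(\|\nabla w\|_F^{3/2}\big)\Big)^{2/3}.$$
If $w=\sum_nw_n$ is the Hermite expansion, then
$$\int g_1^2\,d\gamma=\frac12\sum_nn\|w_n\|_{L^2(\gamma)}^2=\frac12\int\|\nabla w\|_F^2\,d\gamma .$$
The maximal theorem for symmetric Markov semigroups (Stein, 1970) states that $\|\sup_t|P_tf|\|_p\le C_p\|f\|_p$ for $p>1$, with $C_p$ depending only on $p$. Taking $p=4/3$ gives $\int g_2^2d\gamma\lesssim\int\|\nabla w\|_F^2d\gamma$.

Along some sequence $t_i\to0$ we have $P_{t_i}w\to w$ outside a null set. At every such point, Cauchy–Schwarz gives
$$|w(x)-P_tw(x)|\le\sqrt t\,g_1(x)\quad\text{for all }t>0.\tag{B.1}$$

Take two such points $x\ne y$, set $t=|x-y|^2$, and let $x'$ lie on the segment between them. The density of the Gaussian kernel $P_t(x',\cdot)$ with respect to $P_t(x,\cdot)$ has $L^3$ norm
$$\exp\big(|x-x'|^2/(e^{2t}-1)\big)\le e^{1/2}.$$
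Using $\nabla P_tw=e^{-t}P_t\nabla w$ and Hölder's inequality, we get $\|\nabla P_tw(x')\|_F\le2g_2(x)$. Hence $|P_tw(x)-P_tw(y)|\le2|x-y|g_2(x)$. Together with (B.1), this proves the lemma for $g=g_1+2g_2$. ∎

*Proof of Lemma 4.1.* Write $\mathcal E=\mathcal E(w)$ and $S(z)=z+w(z)$. Let $A$ be the set of points outside the null set of Lemma B.1 at which $w$ is differentiable and
$$\max\{g,\ |w|,\ \|\nabla w\|_F,\ |\delta w|\}\le\tfrac14 .$$
By Chebyshev's inequality and (4.1), $\gamma(A^c)\lesssim\mathcal E$. Cauchy–Schwarz then gives
$$\int_{A^c}|1-\delta w|\,d\gamma\le\gamma(A^c)+\sqrt{\gamma(A^c)\,\mathcal E}\lesssim\mathcal E.\tag{B.2}$$

On $A$ the field $w$ is $\frac12$-Lipschitz, so $S$ is injective there. The area formula yields
$$\int_{S(A)}\varphi\,d\gamma=\int_A\varphi(S)\,J\,d\gamma,\qquad J(z)=\frac{\gamma(S(z))}{\gamma(z)}\det(I+\nabla w(z)).$$
For $\|B\|_F\le1/4$, the power series of the logarithm gives $|\log\det(I+B)-\operatorname{tr}B|\le\|B\|_F^2$. So on $A$ we have $|\log J+\delta w|\le\frac12|w|^2+\|\nabla w\|_F^2$, and therefore
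$$|J-(1-\delta w)|\lesssim(\delta w)^2+|w|^2+\|\nabla w\|_F^2 .$$
Combining this with (4.1) and (B.2), we obtain
$$\Big|\int_{S(A)}\varphi\,d\gamma-\int\varphi(S)(1-\delta w)\,d\gamma\Big|\lesssim\mathcal E\quad\text{whenever }|\varphi|\le1.\tag{B.3}$$

Apply (B.3) with $\varphi=1$. Since $\int\delta w\,d\gamma=0$, it shows that $\gamma(S(A))\ge1-C\mathcal E$. We may therefore replace $S(A)$ by $\mathbb R^d$ in (B.3). ∎

## Appendix C: Proofs for Section 5

*Proof of Lemma 5.1.* The TV distance is the supremum of the difference of expectations over Borel $\varphi$ with $|\varphi|\le1/2$. Apply Lemma 4.1 to $\varphi(U'+\cdot)$ conditionally on $(U,U')$, and average:
$$\big|\mathbb E\varphi(U'+Z)-\mathbb E[\varphi(U'+Z+w(Z))(1-\delta w(Z))]\big|\lesssim\mathbb E\,\mathcal E(w).$$
Let $B=\{T(Y)\ne U'+Z+w(Z)\}$. Replacing $\varphi(U'+Z+w(Z))$ by $\varphi(T(Y))$ costs at most
$$\mathbb E\big[1_B(1+|\delta w(Z)|)\big]\le\tfrac32\mathbb P(B)+\tfrac12\mathbb E\,\mathcal E(w).$$
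Finally, $\varphi(T(Y))$ is a function of $Y$, so $|\mathbb E[\varphi(T(Y))\delta w(Z)]|\le\frac12\mathbb E|\mathbb E[\delta w(Z)\mid Y]|$. ∎

*Proof of Theorem 5.2.* We may assume that the right side is finite. Put $T_k(y)=y+f_k(y)$. Data processing and the triangle inequality give
$$\mathrm{TV}(\hat Y_N,Y_N)\le\mathrm{TV}(\hat Y_0,Y_0)+\sum_{k<N}\mathrm{TV}\big(T_k(Y_k),Y_{k+1}\big).\tag{C.1}$$
Use Lemma 5.1 with $w(z)=f_k(U_k+z)-\Delta_k$. The exceptional event is empty, and $\mathbb E\,\mathcal E(w)$ is the quadratic term in the theorem.

Differentiating $\rho_k(y)=\mathbb E\gamma(y-U_k)$ and $\rho_kf_k^*(y)=\mathbb E[\Delta_k\gamma(y-U_k)]$ gives
$$\mathbb E[Z\mid Y_k]=-\frac{\nabla\rho_k}{\rho_k}(Y_k),\qquad \mathbb E[\Delta_k\cdot Z\mid Y_k]=-\frac{\nabla\cdot(\rho_kf_k^*)}{\rho_k}(Y_k).$$
Hence $\mathbb E[\delta w(Z)\mid Y_k]$ equals $-\rho_k^{-1}\nabla\cdot(\rho_k(f_k-f_k^*))$ evaluated at $Y_k$. Its mean absolute value is the integral in the theorem. ∎

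## Appendix D: Proofs for Section 6

We need a discrete version of the stochastic localization estimate used by Benton et al. (2024).

**Lemma D.1.** If $6hd\le1$, then $\sum_{k<N}h_k\,\mathbb E\|\Sigma_k(Y_k)\|_F^2\lesssim d(1+H)$.

*Proof.* Let $M_k=\mathbb E\operatorname{tr}\Sigma_k(Y_k)\le d$. This is the minimum mean square error for estimating $\lambda_kX_0$ from $Y_k$. Fix $k$ and put $U=\lambda_kX_0$, $\Sigma=\Sigma_k(Y_k)$ and $a=(1+h_k)^2-1\in[h_k,3h_k]$.

Let $V=\sqrt a\,U+Z'$, with $Z'$ an independent standard Gaussian. The statistic $(Y_k+\sqrt aV)/\sqrt{1+a}$ is sufficient for $U$ and is an observation at level $\lambda_{k+1}$. So the minimum mean square error for $U$ given $(Y_k,V)$ is $M_{k+1}/(1+a)$. Conditionally on $Y_k$, the best affine estimator based on $V$ has error $\operatorname{tr}[\Sigma(I+a\Sigma)^{-1}]$. Therefore
$$\mathbb E\operatorname{tr}\big[a\Sigma^2(I+a\Sigma)^{-1}\big]\le M_k-\frac{M_{k+1}}{1+a}\le M_k-M_{k+1}+ad .$$

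Let $Q=\mathbb E[|Z|^2\mid Y_k]$, so that $Q\ge\operatorname{tr}\Sigma$ and $\mathbb E(Q-d)^2\le2d$.

- If $aQ\le1$, then $a\|\Sigma\|_F^2\le2\operatorname{tr}[a\Sigma^2(I+a\Sigma)^{-1}]$.
- If $aQ>1$, then $Q>2d$, so $\|\Sigma\|_F^2\le Q^2\le4(Q-d)^2$.

It follows that $a\,\mathbb E\|\Sigma\|_F^2\le2(M_k-M_{k+1})+10ad$. Summing over $k$ proves the lemma. ∎

*Proof of Theorem 6.1.* We may assume $6hd\le1$ and that the right side is finite, since otherwise the claim is trivial. Put $R=\sqrt d+\sqrt{2\log(N/h)}$, so that $\mathbb P(|Z|>R)\le h/N$. Let $\chi:\mathbb R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge R+1$.

Let $T_k$ be the update (6.1). Apply Lemma 5.1 with $U=\lambda_kX_0$, $U'=(1+h_k)U$ and $w=w_0+w_1$, where
$$w_0(z)=h_kz+h_k's_k(U+z),\qquad w_1(z)=h_k'\,\chi(z)\,e_k(U+z).$$
The exceptional event is contained in $\{|Z|>R\}$.

*The exact part.* By (3.1),
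$$\mathbb E[|Z|^2-d\mid Y_k]=\big(|s_k|^2+\nabla\cdot s_k\big)(Y_k)=-\mathbb E\big[Z\cdot s_k(Y_k)-\nabla\cdot s_k(Y_k)\mid Y_k\big].$$
Hence $\mathbb E[\delta w_0(Z)\mid Y_k]=(h_k-h_k')\,\mathbb E[|Z|^2-d\mid Y_k]$, whose mean absolute value is at most $h_k^2\sqrt{2d}$. Since $\mathbb E|s_k(Y_k)|^2\le d$, we also have
$$\mathbb E\,\mathcal E(w_0)\lesssim h_k^2\big(d+\mathbb E\|\Sigma_k(Y_k)\|_F^2\big).$$

*The error part.* The product rule gives, almost everywhere,
$$|\delta w_1|\le2h_k\big((R+2)|e_k|+|\nabla\cdot e_k|\big),\qquad \|\operatorname{curl}w_1\|_F\le2h_k\big(\|\operatorname{curl}\hat s_k\|_F+2|e_k|\big).$$
Put
$$r_k=h_k\Big(R\sqrt{\mathbb E|e_k(Y_k)|^2}+\sqrt{\mathbb E(\nabla\cdot e_k(Y_k))^2}\Big).$$
Then $\mathbb E|\delta w_1(Z)|\lesssim r_k$. For each $U$, the field $w_1$ is Lipschitz with compact support, so (4.1) applies and gives
$$\mathbb E\,\mathcal E(w_1)\lesssim r_k^2+h_k^2\Lambda_k .$$

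*Summation.* Since $\mathcal E(w)\le2\mathcal E(w_0)+2\mathcal E(w_1)$, Lemma 5.1 yields
$$\mathrm{TV}\big(T_k(Y_k),Y_{k+1}\big)\lesssim r_k+r_k^2+h_k^2\big(d+\mathbb E\|\Sigma_k(Y_k)\|_F^2+\Lambda_k\big)+h/N .$$
The term $r_k^2$ can be dropped because TV is at most one. Now sum using (C.1) and Lemma D.1. ∎

*Proof of Corollary 6.2.* By convexity, $\mathrm{KL}(\rho_{\lambda_0}\|\gamma)\le\lambda_0^2\mathbb E|X_0|^2/2\le\epsilon^2/2$. Pinsker's inequality bounds the initial error by $\epsilon/2$. On the geometric grid, $h\asymp\mathcal L/N$ and $H\asymp\mathcal L\ge1$. Moreover $\epsilon_{\rm score},\epsilon_{\rm div}\le H\eta$. The remaining terms of Theorem 6.1 are therefore at most a constant times
$$\mathcal L\eta\sqrt{d+\log N}+(d+\Lambda)\mathcal L^2/N .$$
For suitable constants in the statement, they sum to at most $\epsilon/2$. ∎

## Appendix E: Proof of Theorem 7.2

### E.1 Reductions

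We use data $\mathcal N(\mu,I)$ and errors $e_\lambda(y)=v_\lambda(y/\kappa_\lambda)$, with $v_\lambda$ smooth and divergence-free. We set $v_\lambda=0$ at levels that the sampler does not call. The answers in (7.1) are then
$$g_j=\beta_{\lambda_j}\mu+v_{\lambda_j}(x_j),\qquad \beta_\lambda=\lambda/\kappa_\lambda^2\le\tfrac12 .$$
Write the rescaled output as
$$F(z)=x_{N+1}=bz+\sum_jb_jg_j .$$
Its target is $\mathcal N(\omega\mu,I)$, where $\omega=\lambda_*/\kappa_{\lambda_*}\ge1/\sqrt2$.

Since $\kappa_\lambda\ge1$ and $\|\operatorname{curl}v\|_F\le2\|\nabla v\|_F$, it suffices to ensure
$$\mathbb E|v_\lambda(X)|^2\le\eta^2,\qquad \mathbb E\|\nabla v_\lambda(X)\|_F^2\le\Lambda/4,\qquad X=Y_\lambda/\kappa_\lambda .\tag{E.1}$$
Here $X$ is Gaussian with identity covariance, and $X\sim\gamma$ when $\mu=0$.

Suppose two calls have the same level and the same row of coefficients in (7.1), with rows padded by zeros. They always receive the same answer, so we delete the later call and transfer its outgoing coefficients to the earlier one. This increases neither $N$ nor $m$. After repeating the operation, we may assume that **calls at the same level have distinct rows**.

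If $|b|\notin[\frac12,2]$, take $\mu=0$ and $v=0$. The output $\mathcal N(0,b^2I)$ is at distance at least $c$ from $\gamma$. So assume $|b|\in[\frac12,2]$.

Next suppose that $\sum_{j:a_j\ne0}|b_j|<1$, and let $\mu$ be a unit vector. We arrange that $g_j=\beta_{\lambda_j}\mu$ when $a_j\ne0$, and $g_j=0$ when $a_j=0$. Under these answers, the calls with $a_j=0$ are made at deterministic points. Let $\mathcal P_\lambda$ be the finite set of such points at level $\lambda$. Choose a smooth, compactly supported, divergence-free field $\psi_0$ with $\psi_0(0)=\mu$, and set
$$v_\lambda(x)=-\beta_\lambda\sum_{x'\in\mathcal P_\lambda}\psi_0\big((x-x')/\ell\big).$$
The two expectations in (E.1) are $O(\ell^d)$ and $O(\ell^{d-2})$, so (E.1) holds for small $\ell$.

As long as the earlier answers are the intended ones, a call with $a_j\ne0$ is made at $a_jz$ plus a constant. It therefore misses the support of $v$ with probability $1-o(1)$ as $\ell\to0$. Thus, with probability $1-o(1)$, all answers are as intended and $F(z)=bz+\omega'\mu$ for a constant $|\omega'|\le\frac12$. The half-space $\{x\cdot\mu>\omega'\}$ has output probability $\frac12+o(1)$. Its target probability is at least $\frac12+c$, because $\omega-\omega'\ge0.2$. This proves the theorem in this case.

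From now on we take $\mu=0$ and assume
$$\tfrac12\le|b|\le2,\qquad \sum_{j:a_j\ne0}|b_j|\ge1.\tag{E.2}$$

### E.2 Selecting and Separating the Calls

**Lemma E.1.** There are $\tau>0$ and $\mathcal J\subset\{j:a_j\ne0\}$ such that $\tau\le|b_j|\le1.01\tau$ for all $j\in\mathcal J$, and $|\mathcal J|\tau^2\ge1/(500N)$.

*Proof.* The indices in (E.2) with $|b_j|\ge1/(2N)$ carry total weight at least $\frac12$. Split them into classes $\mathcal J_i$ according to $\tau_i\le|b_j|<\tau_{i+1}$, where $\tau_i=1.01^i/(2N)$. If every class violated the conclusion, their total weight would be at most
$$1.01\sum_i|\mathcal J_i|\tau_i\le\frac{1.01}{500N}\sum_i\frac1{\tau_i}=\frac{1.01\cdot202}{500}<\frac12 ,$$
a contradiction. ∎

The coefficients are scalars, so the recursion (7.1) makes sense in any dimension. We first run it in $\mathbb R^3$. A weak background field will ensure that calls at the same level are made at different points.

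**Lemma E.2.** There are smooth divergence-free fields $u_\lambda$ on $\mathbb R^3$, bounded and with bounded gradients, with the following property. For almost every $t$, if $v_\lambda=tu_\lambda$, then for almost every seed any two calls at the same level are made at distinct points.

*Proof.* Regard $z,g_1,\dots,g_N\in\mathbb R^3$ in (7.1) as free variables. Calls at the same level have distinct rows, so a generic choice of these variables makes their points $x_j$ distinct. Fix such a choice.

Let $u_\lambda=\nabla\times(e^{-|x|^2}P_\lambda(x))$, with $P_\lambda$ a polynomial vector field. The values and first derivatives of $P_\lambda$ can be prescribed at finitely many distinct points. We can therefore arrange that $u_{\lambda_j}(x_j)=g_j$ for all $j$.

Now take $v_\lambda=tu_\lambda$. For two calls $j,k$ at the same level, $x_j-x_k$ is a real-analytic function of $(t,z)$. It is nonzero at $t=1$ and the chosen $z$, so its zero set is null. Fubini's theorem completes the proof. ∎

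### E.3 Random Eddies in Three Dimensions

Let $D=\operatorname{diag}(1,-1,0)$. Fix a smooth divergence-free field $\psi$, compactly supported in $(-\frac12,\frac12)^3$, with $\psi(x)=Dx$ on the *core* $[-\frac14,\frac14]^3$. For example, take $\psi=(\partial_2\Psi,-\partial_1\Psi,0)$, where $\Psi$ is the product of the first two coordinates times a cutoff.

Let $\mathcal S$ be the set of levels used by the calls in $\mathcal J$. The number $K$ of calls at these levels satisfies $K\le m|\mathcal J|$. Put
$$r=\tfrac12\min_{j\in\mathcal J}|a_j|,\qquad C_0=16\sup\|\nabla\psi\|_F^2,\qquad p=\min\Big\{\frac{\Lambda\tau^2}{32C_0d},\ \frac1{2K}\Big\}.$$

Partition $\mathbb R^3$ into cubes of side $\ell\le r$, with a uniformly random offset. For each level in $\mathcal S$ and each cube whose center $\zeta$ satisfies $|\zeta|\ge r$, declare the cube *active at that level* with probability $p$, independently. All other cubes are inactive. Set
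$$v_\lambda=tu_\lambda+\tilde v_\lambda,\qquad \tilde v_\lambda(x)=\sum_{\zeta\text{ active at }\lambda}\frac{|b|}{\tau|\zeta|}\,\ell\,\psi\Big(\frac{x-\zeta}{\ell}\Big).$$
These fields are smooth and divergence-free.

We choose $t>0$ small and as in Lemma E.2, and then let $\ell\to0$. In this subsection, constants in $O(\cdot)$ may depend on everything fixed so far, but not on $t$, $\ell$, the seed or the random choices. In particular, $\sup|v_\lambda|=O(t+\ell)$ and $\sup\|\nabla v_\lambda\|_F=O(1)$.

**The energy is small.** On an active cube $|x|\le2|\zeta|$, and in three dimensions $\int|x|^{-2}d\gamma=1$. Hence, for every offset,
$$\mathbb E\int\|\nabla\tilde v_\lambda\|_F^2\,d\gamma\le\frac{C_0p}{\tau^2}\le\frac{\Lambda}{32d}.$$
Given the offset, the integral is a sum of independent nonnegative terms, each of size $O(\ell^3)$. Its variance is therefore $O(\ell^3)$. For small $t$ it follows that, with probability tending to one as $\ell\to0$,
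$$\int\|\nabla v_\lambda\|_F^2\,d\gamma\le\frac{\Lambda}{4d}\quad\text{at every level}.\tag{E.3}$$

**Many seeds meet exactly one eddy.** Let $B=\{1\le|z|\le1.01\}$, and fix $z\in B$ outside the null set of Lemma E.2. Let $x_k^0$ be the query points under the background fields $tu_\lambda$ alone. By induction, $|x_k-x_k^0|=O(\ell)$. So for small $\ell$, calls at the same level fall in different cubes, whichever cubes are active.

For $j\in\mathcal J$, let $E_j(z)$ be the event that call $j$ falls in the core of an active cube and no other call falls in an active cube. Activity always refers to the level of the call.

Condition on the offset, and reveal the status of each cube when it is visited. Every call visits a level and cube not yet revealed, so it finds an active cube with conditional probability at most $p$. If no earlier call has done so, then $x_j=x_j^0=a_jz+O(t)$. For small $t$ and $\ell$, the cube containing this point has $|\zeta|\ge r$ and is active with probability exactly $p$. The point $x_j^0$ lies in a core for a fraction $1/8$ of the offsets. Therefore
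$$\mathbb P(E_j(z))\ge\tfrac18\,p(1-p)^{K-1}\ge p/16 .$$

These events are disjoint. Let $G$ be the set of $z\in B$ for which one of them occurs. Fatou's lemma gives
$$\liminf_{\ell\to0}\mathbb E\,\gamma(G)\ge\gamma(B)|\mathcal J|p/16 .$$
Since $\gamma(G)\le1$ and (E.3) fails with vanishing probability, for every sufficiently small $\ell$ there is a realization satisfying (E.3) and
$$\gamma(G)\ge\gamma(B)\,|\mathcal J|\,p/32 .\tag{E.4}$$
Fix such a realization.

**These seeds are compressed.** Let $z\in G$, and suppose call $j$ falls in the core centered at $\zeta$. At every other call the Jacobian of $v$ is $O(t)$. At call $j$ it is $|b|D/(\tau|\zeta|)+O(t)$. The chain rule gives $\nabla_zx_j=a_jI+O(t)$ and $\nabla_zx_k=O(1)$ for all $k$. Hence
$$\nabla F(z)=b(I+\theta D)+O(t),\qquad |\theta|=\frac{|b_ja_j|}{\tau|\zeta|}=\frac{|b_j|}{\tau|z|}+O(t+\ell).$$
The ratio $|b_j|/(\tau|z|)$ lies in $[1/1.01,\,1.01]$, and $\det(I+\theta D)=1-\theta^2$. Thus
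$$|\det\nabla F(z)|\le0.021|b|^3+O(t+\ell).$$

Also $F(z)=bz+O(t+\ell)$, and $|b|^3\gamma(bz)\le8\gamma(z)$ on $B$ because $|b|\le2$. For small $t$ and $\ell$ we conclude that
$$\gamma(F(z))\,|\det\nabla F(z)|\le\gamma(z)/4\quad\text{on }G .$$
The area formula now gives $\gamma(F(G))\le\gamma(G)/4$.

On the other hand, the output law $P=F_\#\gamma$ satisfies $P(F(G))\ge\gamma(G)$. Data processing for the Hellinger distance yields
$$\int\sqrt{dP\,d\gamma}\le1-\tfrac12\Big(\sqrt{P(F(G))}-\sqrt{\gamma(F(G))}\Big)^2\le1-\frac{\gamma(G)}8 .\tag{E.5}$$

### E.4 Passing to Dimension $d$

Let $n=\lfloor d/3\rfloor$. Apply the fields just constructed to each of $n$ disjoint blocks of three coordinates, and put no error on the remaining coordinates. The resulting fields are smooth and divergence-free. They satisfy (E.1) by (E.3) and the bound $\sup|v_\lambda|=O(t+\ell)$.

The sampler acts separately on the blocks, so the first $3n$ output coordinates have law $P^{\otimes n}$. TV is at least one minus the Hellinger affinity, and the affinity is multiplicative. By (E.4) and (E.5),
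$$\mathrm{TV}\ge1-\big(1-\gamma(G)/8\big)^n\gtrsim\min\{1,\ d\,|\mathcal J|\,p\}.$$
Finally, Lemma E.1 and $K\le m|\mathcal J|$ give
$$d\,|\mathcal J|\,p\gtrsim\min\Big\{\Lambda|\mathcal J|\tau^2,\ \frac{d|\mathcal J|}{K}\Big\}\gtrsim\min\Big\{\frac\Lambda N,\ \frac dm\Big\}.$$
This proves Theorem 7.2. ∎

## Appendix F: Proof of Theorem 7.5

We keep the notation of Appendix E.1. If $\sum_j|b_j|<1$, take a unit vector $\mu$ and the exact score. The half-space argument given there shows that the error is at least $c$. So assume $\sum_j|b_j|\ge1$ and take $\mu=0$.

We first work in $\mathbb R^2=\mathbb C$. Let $\chi$ be a smooth function equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$. Let $\psi$ be the $\mathbb Z^2$-periodic extension of $x\mapsto i\chi(|x|)x$. It is divergence-free and has a universal Lipschitz constant $C_\psi$.

Put $\theta=\min\{L,1/(20W)\}/C_\psi$. Since $m=1$, each call can be given its own field:
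$$v_{\lambda_j}(x)=\theta_j\,a_j\ell\,\psi\big(x/(a_j\ell)\big),\qquad\theta_j\in\{-\theta,\theta\}.$$
These fields have size $O(\ell)$ and Lipschitz constant at most $\min\{L,1/(20W)\}$. By induction and $W$-stability, each map $z\mapsto x_k$ is $3$-Lipschitz and each map $z\mapsto x_k-a_kz$ is $\frac3{20}$-Lipschitz. As $|b|\ge\frac12$, the output map $F$ is a diffeomorphism.

We compute its Jacobian determinant on two periodic sets of seeds.

- If $\operatorname{dist}(z,\ell\mathbb Z^2)>\ell/4$, then every answer vanishes. So $F(z)=bz$ and $\det\nabla F=b^2$.
- If $|z-z_0|<\ell/48$ for some $z_0\in\ell\mathbb Z^2$, then $|x_j-a_jz_0|<|a_j|\ell/8$ for every $j$. Hence $g_j=i\theta_j(x_j-a_jz_0)$. It follows that $F(z)=bz_0+\Phi\,(z-z_0)$ for a complex number $\Phi$, and $\det\nabla F=|\Phi|^2$.

The number $\Phi$ is a polynomial in $\theta_1,\dots,\theta_N$ of degree at most one in each variable. Its constant term is $b$, and its linear terms are $ib_ja_j\theta_j$. By Parseval's identity for independent random signs, some choice of signs satisfies
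$$|\Phi|^2\ge b^2+\theta^2\sum_jb_j^2a_j^2\ge b^2+\frac{\theta^2}{4N}.$$
Fix this choice, which does not depend on $\ell$.

Since $F$ is a diffeomorphism,
$$\mathrm{TV}(F_\#\gamma,\gamma)=\frac12\int\big|\gamma(z)-\gamma(F(z))\det\nabla F(z)\big|\,dz .$$
Both periodic sets have density at least a universal constant, and $F(z)=bz+O(\ell)$. Therefore
$$\begin{aligned}\liminf_{\ell\to0}\mathrm{TV}(F_\#\gamma,\gamma)&\gtrsim\int\Big(\big|\gamma(z)-b^2\gamma(bz)\big|+\big|\gamma(z)-|\Phi|^2\gamma(bz)\big|\Big)dz\\&\ge\frac{|\Phi|^2-b^2}{b^2}\gtrsim\frac{\theta^2}N .\end{aligned}$$

Use these fields on $n=\lfloor d/2\rfloor$ disjoint coordinate planes, with $\ell$ small enough that $\sup|e_\lambda|\le\eta$. The errors remain divergence-free and $L$-Lipschitz. The tensorization inequality
$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\ge c\min\{1,\sqrt n\,\mathrm{TV}(P,Q)\}$$
holds for all probability measures $P,Q$ (Kontorovich, 2025), and it completes the proof. ∎
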